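# A percolation transition in estimating hierarchical Gaussian cluster centers with random prior pairwise relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Han, Zhang, Gao and Bu proposed a penalized method for nested rough and refined clusters that uses pairs of subjects known to share a cluster. For $n$ subjects, $d$ features and refined clusters of size at least $T$, they showed that some local minimizer has error of order $(d\log n/T)^{1/2}$ once the centers are much farther apart than this. The bound does not involve the number of known pairs.

**Objectives:** We determine the accuracy that an estimator can attain when each same-cluster pair is revealed independently with a known probability $c/T$. The noise is standard Gaussian, the number of clusters is bounded, and the refined features make up at least half of the $d$ coordinates.

**Results:** Suppose that $c$ is bounded away from zero, $T/d$ is large, rough centers are at least $1-c$ apart, and each rough cluster has at most $J\ge2$ subtypes. We find the minimax Hausdorff error for the centers up to constant factors, uniformly in $c$. It is $(d/T)^{1/4}+T^{-1/(2J)}$ for fixed $c<1$, $(d/T)^{1/3}$ in a window of width $(d/T)^{1/3}$ around $c=1$, and $(d/T)^{1/2}$ for fixed $c>1$. Cluster sizes are unknown and may be arbitrarily unequal.

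**Conclusions:** For comparable cluster sizes and $d=o(T/\log^3T)$, the accuracy of the local minimizer is uniformly attainable exactly when $c-1$ is at least of order $1/\log T$. For fixed $0<c<1$ the pairs still help: they give the exponent $1/(2J)$ of a mixture with known equal weights, in place of $1/(4J-2)$.

**Keywords:** Hierarchy, Prior pairwise relationships, Minimax lower bound, Gaussian mixture, Random graph

## Introduction

Disease subtypes are often nested, with one type of feature separating broad classes and another dividing each class further. It may also be known that certain pairs of patients have the same subtype. Han et al. [1] combined these two kinds of structure in a fusion-penalized method, PCH. Their Theorem 1 states that, for suitable tuning, the PCH objective has a local minimizer that recovers both partitions and estimates the centers with error $O_p(\phi_n)$, where

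$$\phi_n=(d\log n/T_{\min})^{1/2}$$

and $T_{\min}\gg d\log n$ is the smallest refined cluster size. The centers need only be separated by much more than $\phi_n$, and the set of prior pairs may be empty.

This is an existence statement, and it leaves open how accurately the centers can be found from data. It also does not explain the gains from prior pairs seen in the simulations of [1], where a random fraction of the same-cluster pairs is revealed. We answer both questions for the version of that design in which pairs are revealed independently.

Without prior pairs, the problem is well understood. For a $k$-component Gaussian location mixture with bounded centers, the minimax Wasserstein rate is $n^{-1/(4k-2)}$ in one dimension [2, 3] and $(d/n)^{1/4}+n^{-1/(4k-2)}$ in general [4]. Hundrieser et al. [5] obtained $n^{-1/(2k)}$ in fixed dimension when $k$ is known and the weights are known to be equal. They also showed that $k$ can be replaced by the largest group size when the centers fall into separated groups.

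With prior pairs, earlier work has mainly concerned labels. Ver Steeg et al. [6] discussed the percolation of pairwise constraints in graph clustering. Our model is also a boundary case of the contextual stochastic block model, whose weak and exact recovery thresholds are studied in [7–9]. For two equal clusters, fixed $c<1$ and $d$ proportional to $n$, the weak recovery threshold has the same scale as the dimension term in our rate. Center estimation with dependent labels has been studied for two-component mixtures with Markov labels [10] and, at fixed separation, with Ising labels [11]. We know of no earlier minimax rate for the centers under random pairs.

This paper makes three contributions. First, we prove a lower bound for all estimators and every amount of prior information. It shows that, when there are too few pairs, no rule can reliably select the local minimizer of [1]. Second, we match the bound without logarithmic factors, including throughout the percolation window. This needs a mean degree bounded below, a large ratio $T/d$, and separated rough centers if the hierarchy is to be exploited. Third, we show that subcritical pairs remove the cost of unknown cluster sizes, because the sizes of the linked groups can be used to give the clusters equal weight.

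We borrow spectral reduction followed by low-dimensional fitting from [4], moment matching from [2, 3], and the use of Newton's identities for equal weights from [5]. The lower bound uses the Edwards–Sokal coupling [12].

## Methodology

### Hierarchical model

Subject $i$ has features $W_i=(X_i,Z_i)\in\mathbb R^q\times\mathbb R^p$. We put $d=q+p$ and assume $1\le q\le p$ throughout, as in the applications of [1]. The subjects are partitioned into refined clusters $\mathcal T_k$, and each rough cluster is a union of refined clusters. The center of $\mathcal T_k$ is $\theta_k=(\xi,\alpha_k)$, where $\xi$ is the center of the rough cluster containing it and $\alpha_k$ is its refined center.

For integers $2\le J\le K$ and $T\ge1$, and for $b\ge0$, let $\mathcal P(K,J,T,b)$ consist of all configurations such that:

1. there are at most $K$ refined clusters, each with at least $T$ subjects;
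2. each rough cluster contains at most $J$ refined clusters;
3. the centers of different rough clusters are at least $b$ apart.

No upper bound is placed on $n$ or on the centers, and the refined centers need not be separated. An estimator returns a finite set $\widehat\Theta\subset\mathbb R^d$. Its loss is the Euclidean Hausdorff distance $d_H(\widehat\Theta,\Theta)$ to $\Theta=\{\theta_k\}$.

### Random prior information

The revealed pairs form a graph $G$ on the subjects. We call its connected components *blocks*. They are the sets $\mathcal F_k$ that [1] obtains by transitivity. If each same-cluster pair is revealed with probability $\tau$, then

$$c=\tau T$$

is essentially the mean degree in a cluster of size $T$.

*An example.* Several simulations in [1] have 120 subjects, six refined clusters, and $\tau=4\%$ or $8\%$. The mean degrees are about $0.8$ and $1.6$, on opposite sides of the percolation threshold $1$.

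## Statistical properties

**Condition 1** For $i\in\mathcal T_k$, $W_i\sim N(\theta_k,I_d)$, independently over subjects.

**Condition 2** Each pair in the same refined cluster is revealed with known probability $\tau$, independently of the other pairs and of the features. No other pair is revealed.

For $d\le T$, define

$$\varepsilon=\max\big\{\min(|c-1|,1),\,(d/T)^{1/3}\big\},\qquad N=T\varepsilon^3\ge d,$$

$$\rho=\begin{cases}\varepsilon\{(d/N)^{1/4}+N^{-1/(2J)}\},&c\le1,\\ \varepsilon\,(d/N)^{1/2},&c>1.\end{cases}$$

Written out by regime,

$$\rho\asymp\begin{cases}\left(\dfrac{(1-c)d}{T}\right)^{1/4}+\left(\dfrac{(1-c)^{2J-3}}{T}\right)^{1/(2J)},&c\le1-(d/T)^{1/3},\\[2mm] (d/T)^{1/3},&|c-1|\le(d/T)^{1/3},\\[1mm] \left(\dfrac{d}{T\min(c-1,1)}\right)^{1/2},&c\ge1+(d/T)^{1/3}.\end{cases}$$

**Theorem 1** (Lower bound) *Suppose that Conditions 1–2 hold and $T\ge\max(d,100)$. There is $\kappa>0$, depending only on $J$, with the following property. For every $\tau\in[0,1]$, every $b\ge0$ and every estimator based on the features and $G$, some configuration in $\mathcal P(K,J,T,b)$ satisfies*

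$$\Pr\{d_H(\widehat\Theta,\Theta)\ge\kappa\rho\}\ge1/4.$$

*The configuration can be chosen with $n\le2JT$ and with refined centers at least $\kappa\rho$ apart.*

**Theorem 2** (Upper bound) *Fix $K$, $c_0\in(0,1/2]$ and $\nu\in(0,1)$. There is $C=C(K,c_0,\nu)$ with the following property. Suppose that Conditions 1–2 hold, $c\ge c_0$, $T\ge Cd$, and either $b\ge1-c$ or $J=K$. Then the estimator of the next section satisfies*

$$\sup_{\mathcal P(K,J,T,b)}\Pr\{d_H(\widehat\Theta,\Theta)>C\rho\}\le\nu.$$

*It uses only the features, the blocks and the numbers $\tau,T,K,J,c_0,\nu$.*

**Corollary 1** *Suppose that Conditions 1–2 hold, $K\ge2$ is fixed, $T\to\infty$ and $d=o(T/\log^3T)$. Consider the configurations in $\mathcal P(K,K,T,0)$ with $n\le2KT$.*

1. *If $\liminf\,(c-1)\log T>0$, some estimator has error $O_p(\phi_n)$ uniformly.*
2. *If $\limsup\,(c-1)\log T\le0$, then $\rho/\phi_n\to\infty$. Every estimator has error at least $\kappa\rho$, with probability at least $1/4$, on some configuration whose refined centers are at least $\kappa\rho$ apart.*

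The configurations in part 2 meet the noise, size and separation assumptions of Theorem 1 of [1]. They have one rough cluster, and appending a distant second one with known members changes nothing in the proof. The error in that theorem dominates the Hausdorff error of the set of fitted values. Hence no choice of initialization, tuning or algorithm finds the promised local minimizer with probability tending to one uniformly.

Some lower bound on $c$ is needed in Theorem 2. At $c=0$, the construction of [2, 3], which matches $2J-2$ moments using unequal weights, forces an error of order at least $T^{-1/(4J-2)}$. In fixed dimension, the exponent therefore rises from at most $1/(4J-2)$ to $1/(2J)$ for fixed $c\in(0,1)$, to $1/3$ at $c=1$, and to $1/2$ for fixed $c>1$. The hierarchy enters only below the threshold, where it replaces $K$ by $J$.

Theorem 2 also recovers the hierarchy when both the rough centers and the refined centers are more than $4C\rho$ apart. Group the output points whose $X$-parts are within $2C\rho$, and do the same for the $Z$-parts. On the event of the theorem, this gives both numbers of clusters and their nesting.

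## Estimation algorithm

Let $M_0$ be a large constant depending on $(K,c_0,\nu)$, and assume $T\ge8M_0d$. A working scale $\eta\in(0,1]$ is chosen as follows.

- **Outside the window**, where $T\min(|c-1|,1)^3\ge M_0d$, take $\eta=\varepsilon$. If $c>1$, run Step 1 only. If $c<1$, run all steps.
- **Inside the window**, replace $T$ by $\min(T,\lfloor1/\tau\rfloor)$, update $c=\tau T$, and replace $J$ by $K$. Take $\eta=(M_0d/T)^{1/3}$ and run all steps.

Put $M=T\eta^3$ and $L=\lceil\eta^{-2}\rceil$.

**Step 1 (large blocks).** Output the sample mean of each block with at least $\eta T/3$ members.

**Step 2 (weights).** Let $\pi_s$ be the probability that the Erdős–Rényi graph $G(s,\tau)$ is connected. A cluster of size $m$ has on average

$$A_s(m)=\binom ms\pi_s(1-\tau)^{s(m-s)}$$

blocks of size $s$. For $a=2,\dots,2K+1$, let $I_a=\{aL+1,\dots,(a+1)L\}$. Give each block $B$ whose size is in one of these ranges the weight $f_B=1/\{LA_{|B|}(T)\}$.

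Let $U_B$ be $L^{-1/2}$ times the sum of the features of the first $L$ members of $B$. Define $V_B$ in the same way from the next $L$ members. Given $G$, all these vectors are independent, with law $N(\sqrt L\,\theta_k,I_d)$ when $B\subset\mathcal T_k$.

**Step 3 (subspace).** Let $H$ be spanned by the leading $\min(K,d)$ eigenvectors of

$$\widehat S=\sum_{|B|\in I_2}f_B(U_BU_B^{\mathrm T}-I_d).$$

**Step 4 (fit).** For $\omega\in H$, compute

$$\widehat\Phi_a(\omega)=e^{\|\omega\|^2/2}\sum_{|B|\in I_a}f_B\,e^{\mathrm i\langle\omega,V_B\rangle}.$$

Set $y_*=e^{-6}$, $\bar y=e^{16/c_0}$, and

$$\psi(y)=\frac1L\sum_{s=1}^Ly^{s/L},\qquad g_a(y)=y^a\psi(y).$$

A *list* $\Lambda$ consists of at most $K$ pairs $(y_k,v_k)\in[0,\bar y]\times H$. It is *admissible* if, among its entries with $y_k\ge y_*/4$, at most $J$ have $v_k$ in any one open ball of radius $1/4$. Define

$$\Phi^\Lambda_a(\omega)=\sum_kg_a(y_k)e^{\mathrm i\langle\omega,v_k\rangle},\qquad \|\Phi\|_*=\sum_{a=2}^{2K+1}\sum_{j=0}^K\mathrm E_\omega|\Phi_a(j\omega)|,$$

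where $\omega$ is uniform on the unit ball of $H$. Choose an admissible list $\widehat\Lambda=((\hat y_l,\hat v_l))_l$ that minimizes $\|\widehat\Phi-\Phi^\Lambda\|_*$ to within $M^{-1/2}$. Add to the output every point $\hat v_l/\sqrt L$ with $\hat y_l\ge y_*/2$.

The parameter $y_k$ encodes the unknown size of a cluster. We use $2K$ ranges of block sizes so that a linear combination of them gives every true and every fitted cluster a weight of exactly zero or one (Lemma 3).

## Discussion

Under Conditions 1–2, the value of prior pairs is governed by their mean degree. With a fixed mean degree above one, the centers can be estimated at the same rate as with all labels known. With a fixed mean degree below one, the worst-case rate in fixed dimension is polynomially slower. Inside the window, averaging a block of size $T^{2/3}$ gives error of order $d^{1/2}T^{-1/3}$. The optimal order $d^{1/3}T^{-1/3}$ comes from pooling about $d$ blocks of size about $(T/d)^{2/3}$.

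The lower bound applies to any noise class containing the standard Gaussian, including the sub-Gaussian class of [1]. The upper bound needs Gaussian noise and a known $\tau$, and we make no claim about its running time or the size of its constants. We have not determined the rate when $c\to0$. When $J<K$ and $b<1-c$, our bounds also need not match, since the lower bound holds with $J$ and the upper bound with $K$.

## Supporting Information

This section contains the proofs. The constant $C$ may change between occurrences. It depends only on $J$ in the proof of Theorem 1. It depends only on $(K,c_0,\nu)$ in the proof of Theorem 2, where it is independent of $M_0$ until the final paragraph. We often use $x\le-\log(1-x)\le x+x^2$ for $0\le x\le1/2$.

### Random graph estimates

We use two published results.

- **Tree-graph inequality** [13]. If $\mathcal C$ is the component of a fixed vertex of $G(m,\tau)$, then $\mathrm E|\mathcal C|^j\le(2j-3)!!\,(\mathrm E|\mathcal C|)^{2j-1}$ for integers $j\ge1$, with $(-1)!!=1$.
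- **Giant component theorem** (Erdős–Rényi, Bollobás, Łuczak; see [14, Chapter 5] and [15, Theorem 2]). Let $\tau m=1+\gamma$ with $0<\gamma\le7$ and $m\gamma^3\to\infty$. With probability tending to one, the largest component has at least $\min(\gamma,1)m/3$ vertices and all others have fewer than $m^{2/3}$.

**Lemma 1** *Let $B$ range over the components of $G(m,\tau)$, and let $0<\gamma\le1$.*

(a) *If $\tau m\le1-\gamma$, then $\mathrm E\sum_B|B|^j\le C_jm\gamma^{3-2j}$ for each integer $j\ge2$.*

(b) *If $m\ge36$ and $\tau m\le1+2\gamma$, then $\mathrm E\sum_B\min(|B|,\gamma^2|B|^2)\le18\gamma m$.*

(c) *Suppose that $m\ge T$, $\tau T\ge c_0$, and $T\gamma^3$ is sufficiently large in terms of $(c_0,\nu)$. With probability at least $1-\nu$, at most $C(c_0,\nu)$ components have $\gamma T/3$ or more vertices, and at least one does if $\tau m\ge1+\gamma$.*

*Proof.* The size $|\mathcal C|$ is stochastically dominated by the total progeny $S$ of a branching process with $\mathrm{Bin}(m,\tau)$ offspring.

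(a) We have $\mathrm E|\mathcal C|\le1/\gamma$ and $\mathrm E\sum_B|B|^j=m\,\mathrm E|\mathcal C|^{j-1}$. Apply the tree-graph inequality.

(b) The number $g=1-\mathrm Ee^{-\gamma^2S}$ satisfies $1-g=e^{-\gamma^2}(1-\tau g)^m$. Taking logarithms and using $m\tau^2\le1/4$ gives

$$g+g^2/2\le\gamma^2+(1+2\gamma)g+g^2/4.$$

Thus $g\le9\gamma$. Now use $\min(1,x)\le2(1-e^{-x})$.

(c) If $\tau m<1+\gamma$, then $m\le2T/c_0$. Since $\gamma T/3\ge\gamma^{-2}$, part (b) bounds the expected number of large components by $108/c_0$, and Markov's inequality applies.

If $1+\gamma\le\tau m\le8$, then $m^{2/3}\le(8T/c_0)^{2/3}<\gamma T/3$, and the giant component theorem applies.

If $\tau m>8$, a large component exists with high probability by monotonicity in $\tau$. For $s\le m/2$, the expected number of components of size $s$ is at most

$$\binom ms s^{s-2}\tau^{s-1}e^{-\tau sm/2}\le\tau^{-1}(e\tau m\,e^{-\tau m/2})^s\le(T/c_0)2^{-s}.$$

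The sum over $s\ge\gamma T/3\ge T^{2/3}/3$ tends to zero, and at most one component has size above $m/2$. ∎

### Proof of Theorem 1

We use a single rough cluster with center zero, so the $X_i$ carry no information.

**Step 1: a prior on partitions.** Under uniformly random labels, the labels of different blocks are dependent given $G$, because absent pairs are informative. We choose a prior that cancels this effect.

Let $w=\lfloor\varepsilon T/4\rfloor$. Since $\varepsilon T\ge T^{2/3}>20$, we have $w\ge\varepsilon T/5$. Put $m=T+w$ and $n=\ell m$, where $\ell\in\{2,J\}$ is the number of labels. For $\tau<1$, define a probability measure on labelings $\sigma$ and graphs $G$ by

$$\mu(\sigma,G)\propto\Big(\frac\tau{1-\tau}\Big)^{\#\text{edges of }G}\,\mathbb I\{\sigma\text{ is constant on every block of }G\}.$$

This is the coupling of [12]. Given $\sigma$, the graph follows Condition 2. Given $G$, the blocks have independent uniform labels.

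Let $\mathcal E$ be the event that each label is used between $m-w$ and $m+w$ times. Put

$$\mathrm P=\mu(\,\cdot\mid\mathcal E),\qquad Q(G)=\mu(\mathcal E\mid G).$$

Since $\mathcal E$ depends only on $\sigma$, Condition 2 still holds under $\mathrm P$, and all cluster sizes lie in $[T,(1+\varepsilon/2)T]$. The law of $G$ does not depend on the centers. We may therefore bound the Bayes error conditionally on $G$.

Call the parameters *subcritical* if $T(1-c)^3\ge\max(d,N_1)$, where $N_1$ is a large constant depending on $J$. Then $\varepsilon=1-c$, and each cluster has $\tau|\mathcal T_k|\le1-\varepsilon/2$. By Lemma 1(a), with $\mathrm P$-probability at least $0.9$,

$$\sum_B|B|^2\le CT/\varepsilon,\qquad\sum_B|B|^J\le CT\varepsilon^{3-2J}.\tag{1}$$

On this event, Chebyshev's inequality and the choice of $N_1$ give

$$1-Q(G)\le\frac{\ell}{w^2}\sum_B|B|^2\le\frac CN\le0.05.\tag{2}$$

**Step 2: the term $\varepsilon N^{-1/(2J)}$.** Suppose that the parameters are subcritical, and take $\ell=J$. Let $(r_k)$ and $(r'_k)$ be the points at which the Chebyshev polynomial of degree $J$ equals $0$ and $1/2$, respectively. They form two disjoint sets of $J$ distinct points in $[-1,1]$. By Newton's identities, their power sums agree up to order $J-1$, and each set sums to zero.

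Compare the refined centers $\delta r_ke_1$ with the refined centers $\delta r_k'e_1$, where $e_1$ is the first coordinate vector. Fix $G$ satisfying (1), and first give its blocks independent uniform labels. For a block of size $s$, the statistic $s^{-1/2}\sum_{i\in B}Z_{i1}$ is sufficient. With $t=\delta\sqrt s$ and $\varphi$ the standard normal density, its two possible densities are

$$\frac1J\sum_k\varphi(x-tr_k)\qquad\text{and}\qquad\frac1J\sum_k\varphi(x-tr'_k).$$

For $t\le1$, both are at least $e^{-1/2}\varphi(x)$ by Jensen's inequality. Expanding in Hermite polynomials, their $\chi^2$ divergence is at most

$$e^{1/2}\sum_{j\ge J}\frac{4t^{2j}}{j!}\le5t^{2J}.$$

The squared Hellinger distance is at most $\min(\chi^2,2)$, so it is at most $5t^{2J}$ for every $t$. It is subadditive over independent blocks. Hence the total variation distance between the two laws of all the features is at most

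$$\Big(5\delta^{2J}\sum_B|B|^J\Big)^{1/2}\le C(\delta/\varepsilon)^JN^{1/2}.$$

This is at most $0.1$ when $\delta$ is a small constant multiple of $\varepsilon N^{-1/(2J)}$.

By (2), conditioning on $\mathcal E$ changes each law by at most $0.05$ in total variation. Any test therefore has average error at least $0.4$ given $G$, and at least $0.36$ overall. The two center sets are at Hausdorff distance at least $\delta/C$, and so are any two centers within one set. This proves the theorem with $\rho$ replaced by $\varepsilon N^{-1/(2J)}$ in the subcritical case.

**Step 3: the cost of balance near the threshold.** Take $\ell=2$ with labels $\pm1$, and suppose $c\le2$, so that $c\le1+\varepsilon$. Here $Q(G)$ need not be close to one. We claim that, with $\mathrm P$-probability at least $0.8$,

$$\sum_B\min(|B|,\varepsilon^2|B|^2)\le180\varepsilon n\qquad\text{and}\qquad Q(G)\ge e^{-CN}.\tag{3}$$

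Let $\mathcal G$ be the first of these events. Each cluster has $\tau|\mathcal T_k|\le1+2\varepsilon$, so $\mathrm P(\mathcal G)\ge0.9$ by Lemma 1(b). Treating blocks above and below size $\varepsilon^{-2}$ separately, on $\mathcal G$ we have

$$\sum_B|B|^2\le(180\varepsilon n)^2+180n/\varepsilon\le Cw^2,$$

because $T/\varepsilon=(\varepsilon T)^2/N$. Let $Y=\frac12\sum_i\sigma_i$, so that $\mathcal E=\{|Y|\le w\}$. By Chebyshev's inequality, there is an absolute integer $D$ with $\mu(|Y|\le Dw\mid G)\ge1/2$ on $\mathcal G$. Thus

$$\mu(\mathcal G)\le2\mu(|Y|\le Dw).\tag{4}$$

Summing over graphs shows that $\mu_j=\mu(Y=j)$ is proportional to $\binom{2m}{m+j}(1-\tau)^{-j^2}$. For $0\le j<m$, apply $(1-x)/(1+x)\le e^{-2x}$ with $x=(2j+1)/(2m+1)$ to obtain

$$\log\frac{\mu_{j+1}}{\mu_j}\le(2j+1)\Big(\tau+\tau^2-\frac1{T+w+1/2}\Big)\le(2j+1)\Big(\frac\varepsilon T+\frac{w+4.5}{T^2}\Big)\le(2j+1)\frac{2\varepsilon}T.$$

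By symmetry and summation, $\mu_j\le e^{D^2N/8}\mu_i$ whenever $|i|\le w<|j|\le Dw$. Together with (4), this gives $\mu(\mathcal G)\le e^{CN}\mu(\mathcal E)$. For any $t>0$,

$$\mathrm P\{\mathcal G,\ Q(G)\le t\}=\frac{\mathrm E_\mu[Q(G)\,\mathbb I\{\mathcal G,\ Q(G)\le t\}]}{\mu(\mathcal E)}\le te^{CN}.$$

Taking $t=e^{-CN}/10$ proves (3).

**Step 4: the dimension term.** Keep $\ell=2$ and take refined centers $\pm v$. Let $\sigma,\sigma'$ be independent draws from $\mathrm P(\,\cdot\mid G)$, and define

$$\Psi_G(h)=\log\mathrm E\,e^{h\langle\sigma,\sigma'\rangle}.$$

Given $G$, the law of the features has $\chi^2$ divergence $e^{\Psi_G(\|v\|^2)}-1$ from pure noise. Its Kullback–Leibler divergence from pure noise is therefore at most $\Psi_G(\|v\|^2)$.

The law $\mathrm P(\,\cdot\mid G)$ has density at most $1/Q(G)$ with respect to independent block labels. This and Jensen's inequality give, for $h\ge0$ and $0\le t\le1$,

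$$\Psi_G(h)\le2\log\frac1{Q(G)}+\sum_B\log\cosh(h|B|),\qquad\Psi_G(th)\le t\,\Psi_G(h).\tag{5}$$

Set $h_0=\varepsilon^2(d/N)^{1/2}$ in the subcritical case and $h_0=\varepsilon^2d/N$ otherwise. We check that $\Psi_G(h_0)\le Cd$ with probability at least $0.8$, using $\log\cosh x\le\min(x,x^2)$ for $x\ge0$.

- In the subcritical case, (1), (2) and (5) give $\Psi_G(h_0)\le1+Ch_0^2T/\varepsilon\le Cd$.
- In the remaining cases with $c\le2$, (3) and (5) give $\Psi_G(\varepsilon^2)\le CN$. Now take $t=d/N$ in (5).
- If $c>2$, replace the prior by one fixed balanced labeling. Then $h_0=d/T$ and $\Psi_G(h_0)=nh_0\le3d$.

Since $d\le2p$, we can choose $R$, a small constant multiple of $\sqrt{h_0}$, so that $\Psi_G(\|v\|^2)\le p/10$ for all $\|v\|\le R$ on this event.

The Hausdorff distance between $\{\pm v\}$ and $\{\pm v'\}$ is $\min(\|v-v'\|,\|v+v'\|)$. Take a maximal $R/16$-separated subset of the shell $R/2\le\|v\|\le R$ in this distance. By volume comparison, it has at least $16^p/4\ge4^p$ elements. Fano's inequality shows that the error is at least $R/32$ with conditional Bayes probability at least

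$$1-\frac{p/10+\log2}{p\log4}>0.4.$$

The unconditional probability exceeds $0.32$. In every hypothesis, the two centers are at least $R$ apart.

**Step 5: conclusion.** In the subcritical case, Steps 2 and 4 give the two terms of $\rho$, and we use the larger. If $c>1$, then $\rho=\sqrt{h_0}$. In the remaining case $N\le N_1d$, so $\sqrt{h_0}\ge\varepsilon/\sqrt{N_1}\ge\rho/(2\sqrt{N_1})$. ∎

### Proof of Theorem 2

Whenever all four steps of the algorithm are run, its working parameters satisfy

$$c_0\le c\le1,\qquad1-c\le\eta\le1,\qquad M=T\eta^3\ge M_0d,\qquad b\ge\eta\ \text{ or }\ J=K.\tag{6}$$

This is immediate unless $T$ was changed. In that case, the original $c$ lies in $(1,3/2)$, so $T$ is reduced by a factor of at most two. The new values satisfy $0\le1-c\le\tau\le1/T\le\eta$, which gives (6). Reducing $T$ and replacing $J$ by $K$ only enlarge the class.

The next lemma shows that the weighted block counts of a cluster depend on its size through a single bounded parameter.

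**Lemma 2** *Assume (6), with $M_0$ sufficiently large. For a cluster of size $m\ge T$, put*

$$x=\frac mT(1-\tau)^{m-T},\qquad y=x^L,\qquad F_a=\sum_{B\text{ in the cluster},\ |B|\in I_a}f_B.$$

*Then $f_B\le C/M$, $y\le\bar y$ and $\mathrm E\{F_a-g_a(y)\}^2\le C/M$. Moreover, $y\ge y_*$ if $\tau m\le1+\eta$.*

*Proof.* We have $1\le L\eta^2\le2$. Every block size $s$ under consideration satisfies $2\le s\eta^2\le4K+4$, and hence $s\le T/2$. Write $m=T(1+\eta u)$ with $u\ge0$.

*The weights.* Cayley's formula gives $\pi_s\ge s^{s-2}\tau^{s-1}(1-\tau)^{s^2/2}$. With $s!\le s^{s+1/2}e^{1-s}$, we obtain

$$A_s(T)\ge Ts^{-5/2}\exp\Big\{-1-s(c-1-\log c)-\frac{(1-c)s^2}{2T}-\frac{s^3}{T^2}-\frac sT\Big\}.$$

Since $c-1-\log c\le(1-c)^2/c$, every term in the exponent is bounded. Thus $A_s(T)\ge M/(CL)$ and $f_B\le C/M$.

*The range of $y$.* Let $c'=c-c_0\eta/2$, so that $c'\ge c_0/2$ and $0\le1-c'\le2\eta$. For all $t\ge0$,

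$$\log(1+t)-c't\le c'-1-\log c'\le8\eta^2/c_0.$$

It follows that

$$\log x\le\log(1+\eta u)-c\eta u\le\eta^2(8/c_0-c_0u/2).$$

Hence $y\le\bar y$ and $x^s\le Ce^{-c_0u}$.

Now suppose $\tau m\le1+\eta$. Then $c\eta u\le2\eta$, and $1/(1+t)\ge c/(1+\eta)$ for $0\le t\le\eta u$. Therefore

$$\log x\ge\int_0^{\eta u}\Big(\frac1{1+t}-c\Big)dt-\tau^2(m-T)\ge-2\eta^2-\frac{2\eta}T\ge-3\eta^2,$$

which gives $y\ge e^{-6}$.

*The mean.* The connection probability cancels in the ratio

$$\frac{A_s(m)}{A_s(T)}=x^s\prod_{i<s}\frac{1-i/m}{1-i/T}.$$

The product lies between $1$ and $\exp(s^2\eta u/T)\le e^{Cu/M}$. Also $g_a(y)=L^{-1}\sum_{s\in I_a}x^s$. For large $M_0$, uniformly in $u$,

$$|\mathrm EF_a-g_a(y)|\le Ce^{-c_0u}(e^{Cu/M}-1)\le C/M,\qquad\mathrm EF_a\le Ce^{-c_0u/2}.$$

*The variance.* The expected number of ordered pairs of distinct blocks of sizes $s$ and $t$ equals $A_s(m)A_t(m)$ multiplied by

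$$(1-\tau)^{-st}\,\frac{\binom{m-s}t}{\binom mt}\le\exp\{st(\tau+\tau^2-1/m)\}\le e^{C(1+u)/M}.$$

Here we used $\tau-1/m\le\eta u/T$ and $\tau^2\le\eta/T$. Consequently,

$$\operatorname{Var}F_a\le\frac CM\,\mathrm EF_a+(\mathrm EF_a)^2\big(e^{C(1+u)/M}-1\big)\le\frac CM.\qquad∎$$

**Lemma 3** *Fix $t\in(0,1]$. Let $\Lambda=((y_k,v_k))_k$ and $\Lambda'=((y'_l,v'_l))_l$ be lists, and put $\delta=\|\Phi^\Lambda-\Phi^{\Lambda'}\|_*$. For each $k$ with $y_k\ge t$,*

$$\prod_{l:\,y'_l\ge t/2}\min(1,\|v_k-v_l'\|)\le C\delta,$$

*where $C$ depends only on $(K,\bar y,t)$. An empty product equals one.*

*Proof.* *Equalizing the weights.* Divide $[t/2,t]$ into $2K+1$ equal intervals. The interior $(t_1,t_2)$ of one of them contains none of the at most $2K$ values $y_k,y'_l$. Take a smooth function $\chi$ that is zero below $t_1$ and one above $t_2$, with derivatives up to order $2K$ bounded by $C$.

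On $[t/2,\bar y]$, the function $\psi$ is at least $t/2$, and its derivatives up to order $2K$ are bounded uniformly in $L$. So $\chi(y)/\{y^2\psi(y)\}$, taken as zero below $t_1$, has bounded derivatives up to that order on $[0,\bar y]$. Interpolate it at the distinct values among the $y_k,y'_l$ by a polynomial $\sum_{a=2}^{2K+1}\lambda_ay^{a-2}$. A divided difference is bounded by the supremum of the corresponding derivative. Newton's interpolation formula therefore gives $|\lambda_a|\le C$, however close together the values are.

At each of these values, $\sum_a\lambda_ag_a(y)=\chi(y)\in\{0,1\}$. Define

$$\mathcal U=\{k:y_k\ge t_2\},\quad\mathcal U'=\{l:y'_l\ge t_2\},\quad z_k=e^{\mathrm i\langle\omega,v_k\rangle},\quad z'_l=e^{\mathrm i\langle\omega,v'_l\rangle}.$$

Then

$$\sum_{j=0}^K\mathrm E_\omega\Big|\sum_{k\in\mathcal U}z_k^j-\sum_{l\in\mathcal U'}(z'_l)^j\Big|\le C\delta.\tag{7}$$

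*From power sums to points.* If $|\mathcal U|\ne|\mathcal U'|$, the term $j=0$ gives $C\delta\ge1$, and the claim follows. Otherwise, Newton's identities express the coefficients of $\prod_{\mathcal U}(z-z_k)$ and $\prod_{\mathcal U'}(z-z'_l)$ as the same polynomials in the respective power sums. These sums have modulus at most $K$, so (7) bounds the expected difference of the coefficients by $C\delta$. An index $k$ with $y_k\ge t$ belongs to $\mathcal U$. Evaluating both polynomials at $z_k$ gives

$$\mathrm E_\omega\prod_{l\in\mathcal U'}|z_k-z'_l|\le C\delta.\tag{8}$$

For nonzero $v\in H$, the variable $\langle\omega,v\rangle$ lies in $[-\|v\|,\|v\|]$ and has density at most $C/\|v\|$, because $\dim H\le K$. Also $|e^{\mathrm ix}-1|\ge(2/\pi)\operatorname{dist}(x,2\pi\mathbb Z)$. Summing over the at most $C(1+\|v\|)$ relevant multiples of $2\pi$ gives

$$\Pr\nolimits_\omega\{|e^{\mathrm i\langle\omega,v\rangle}-1|<r\min(1,\|v\|)\}\le Cr,\qquad0<r\le1.$$

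Choose $r$ so that $KCr\le1/2$. With probability at least $1/2$, every factor in (8) is at least $r\min(1,\|v_k-v'_l\|)$. This proves the bound for the product over $\mathcal U'$. The additional factors in the statement are at most one. ∎

**Completion of the proof.** We intersect a bounded number of events. Their constants are chosen so that the total failure probability is at most $\nu$.

*Large blocks.* By Lemma 1(c), Step 1 uses at most $C$ blocks, including one from each cluster with $\tau|\mathcal T_k|\ge1+\eta$. Given $G$, the expected sum of the squared errors of their means is at most $Cd/(\eta T)$. By Markov's inequality, each mean is within

$$C\eta(d/M)^{1/2}\tag{9}$$

of its center. If $c>1$ lies outside the window, every cluster has such a block, and the theorem follows. From now on assume (6).

*The weights.* Write $y_k$ and $F_{k,a}$ for the quantities of Lemma 2 in cluster $k$. By Chebyshev's inequality, we may assume

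$$|F_{k,a}-g_a(y_k)|\le CM^{-1/2}\quad\text{for all }k,a.\tag{10}$$

Then $\sum_Bf_B^2\le C/M$. Since $g_2(y)\ge\min(y,1)^3$, we also have $F_{k,2}\ge1/C$ whenever $y_k\ge y_*/4$, provided $M_0$ is large. Condition on such a graph.

*The subspace.* Put $\vartheta_k=\sqrt L\,\theta_k$, and write $U_B=\vartheta_k+\zeta_B$ for $B\subset\mathcal T_k$. Let $\bar\zeta_k$ be the $f_B$-weighted mean of the $\zeta_B$ over the blocks of cluster $k$ with size in $I_2$, or zero if there are none. Then $\widehat S=S+\Delta$, where

$$S=\sum_kF_{k,2}(\vartheta_k+\bar\zeta_k)(\vartheta_k+\bar\zeta_k)^{\mathrm T},\qquad\Delta=\sum_{|B|\in I_2}f_B(\zeta_B\zeta_B^{\mathrm T}-I_d)-\sum_kF_{k,2}\bar\zeta_k\bar\zeta_k^{\mathrm T}.$$

We have $\mathrm E\,F_{k,2}\|\bar\zeta_k\|^2\le d\max_Bf_B$, so we may assume $F_{k,2}\|\bar\zeta_k\|^2\le Cd/M$ for all $k$. For a fixed unit vector, Bernstein's inequality bounds the quadratic form of the first sum in $\Delta$ by $C(\sqrt{x/M}+x/M)$ in absolute value, with probability at least $1-2e^{-x}$. A union bound over a $1/4$-net of at most $9^d$ points, with $x=Cd$, gives $\|\Delta\|_{\rm op}\le C\sqrt{d/M}$.

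Let $\Pi$ be the orthogonal projection onto $H$. The matrix $S$ is positive semidefinite and has rank at most $K$. By Weyl's inequality, $z^{\mathrm T}Sz\le2\|\Delta\|_{\rm op}$ for every unit vector $z\perp H$. It follows that

$$\|\vartheta_k-\Pi\vartheta_k\|\le C(d/M)^{1/4}\le1/4\quad\text{whenever }y_k\ge y_*/4,\tag{11}$$

where the last inequality holds for large $M_0$.

The list $\Lambda^*=((y_k,\Pi\vartheta_k))_k$ is admissible. This is trivial if $J=K$. Otherwise $\sqrt L\,b\ge1$, and (11) keeps the relevant points from different rough clusters at least $1/2$ apart.

*The fit.* Given $G$, the vectors $V_B$ are independent of $H$. For $\omega\in H$ with $\|\omega\|\le K$, the statistic $\widehat\Phi_a(\omega)$ has conditional mean $\sum_kF_{k,a}e^{\mathrm i\langle\omega,\Pi\vartheta_k\rangle}$ and conditional variance at most $e^{K^2}\sum_Bf_B^2\le C/M$. By (10), Fubini's theorem and Markov's inequality, we may assume $\|\widehat\Phi-\Phi^{\Lambda^*}\|_*\le CM^{-1/2}$. Since $\Lambda^*$ is admissible,

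$$\|\Phi^{\widehat\Lambda}-\Phi^{\Lambda^*}\|_*\le CM^{-1/2}.$$

Apply Lemma 3 with $t=y_*$ to a true cluster with $y_k\ge y_*$. Let $D$ be the minimum of $1/4$ and the distances $\|\Pi\vartheta_k-\hat v_l\|$ over entries with $\hat y_l\ge y_*/2$. By admissibility of $\widehat\Lambda$, at most $J$ factors in the lemma are below $1/4$. Hence $4^{-K}D^J\le CM^{-1/2}$. For large $M_0$ this forces $D<1/4$, so some retained $\hat v_l$ is within $CM^{-1/(2J)}$ of $\Pi\vartheta_k$.

Now exchange the two lists and take $t=y_*/2$. The same argument shows that each retained $\hat v_l$ is within $CM^{-1/(2J)}$ of some $\Pi\vartheta_k$ with $y_k\ge y_*/4$. Finally, a cluster with $y_k<y_*$ has $\tau|\mathcal T_k|>1+\eta$ by Lemma 2, so Step 1 covers it.

Combine these facts with (9) and (11), and use $L^{-1/2}\le\eta$. We obtain

$$d_H(\widehat\Theta,\Theta)\le C\eta\{(d/M)^{1/4}+M^{-1/(2J)}\}.$$

Outside the window, the right side is $C\rho$. Inside it, return to the original parameters. Then $\eta\le(2M_0)^{1/3}\varepsilon$ and $N\le M_0d$, so $\rho\ge\varepsilon/\sqrt{M_0}$. The error is again at most a constant multiple of $\rho$. ∎

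### Proof of Corollary 1

On these configurations, $\phi_n\asymp(d\log T/T)^{1/2}$.

In part 1, $\min(c-1,1)\gtrsim1/\log T\gg(d/T)^{1/3}$. For large $T$ the algorithm therefore runs Step 1 only, which does not depend on $\nu$. Theorem 2 gives error $O_p(\rho)$, and $\rho=\{d/(\varepsilon T)\}^{1/2}=O(\phi_n)$.

In part 2, if $c\le1$, then $\rho\ge(d/T)^{1/3}\gg\phi_n$. If $c>1$, then $\varepsilon\log T\to0$, and again $\rho\gg\phi_n$. Theorem 1 with $J=K$ completes the proof. ∎
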